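# Robust Low-Rank Projection: For Small Rank, the $\ell_1$ Approximation Threshold Is $d^{1/5}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Tukan, Maalouf, Weksler and Feldman compress a layer $A\in\mathbb R^{n\times d}$ by projecting its rows onto a $k$-dimensional subspace. The goal is to minimize the entry-wise $\ell_p$ norm of $A-AXX^T$ over matrices $X$ with $k$ orthonormal columns. Their guarantee loses a power of $d$. We ask how small this power can be made if factors polynomial in $k$ are free.

Let $\theta=|1/p-1/2|$. For every fixed $p\in[1,\infty]\setminus\{2\}$ and $\varepsilon>0$, we prove that a $\mathrm{poly}(k)\,d^{2\theta/5-\varepsilon}$-approximation is NP-hard. For $p\in[1,2)$ we give a matching $O(k^2d^{2\theta/5})$-approximation, which runs in polynomial time with exact real arithmetic and eigendecompositions.

For $p=1$ the threshold is therefore $d^{1/5}$. In comparison, truncating the Löwner ellipsoid can lose a factor of $\Omega(d)$ already for $k=1$.

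## 1 Background

**Compression by projection.** A fully connected layer is a matrix $A\in\mathbb R^{n\times d}$. If $X\in\mathbb R^{d\times k}$ has orthonormal columns, then the two thin layers $AX$ and $X^T$ represent the projection of the rows of $A$ onto the span of $X$. For squared error, the SVD gives the best $X$.

**The $\ell_p$ objective.** To reduce the influence of outliers, Tukan et al. (2020) measure the error entry-wise in $\ell_p$. Their formulation of $\ell_p$ low-rank factorization is
$$\mathrm{opt}(A)=\min_{X\in\mathbb R^{d\times k},\;X^TX=I_k}\|A-AXX^T\|_{p,p}.\tag{1}$$
For $p=1$ this is also the reconstruction-error version of $L_1$-PCA (Park and Klabjan 2016). All approximation factors below refer to the norm in (1), and not to its $p$th power. Throughout, $\theta=|1/p-1/2|$.

**Löwner truncation.** The algorithm of Tukan et al. computes the Löwner ellipsoid of $\{x:\|Ax\|_p\le1\}$ and takes the directions of its $k$ shortest axes as the columns of $X$. Its error bound contains a polynomial factor in $d$.

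## 2 Motivation

A power of $d$ may look like an artifact of the ellipsoid. If $AXX^T$ is replaced by an arbitrary matrix of rank $k$, then for $p=1$ a $\mathrm{poly}(k)$-approximation can be computed in polynomial time, with no dependence on $d$ (Mahankali and Woodruff 2021). This raises two questions.

**Can an efficient algorithm for (1) avoid a polynomial loss in $d$?**

**If not, what is the smallest exponent that it can achieve?**

## 3 Our Contribution

1. **A lower bound.** For every fixed $p\ne2$, it is NP-hard to approximate (1) within $\mathrm{poly}(k)\,d^{2\theta/5-\varepsilon}$, even when $k\le d^\varepsilon$ (Theorem 2).
2. **A matching algorithm.** For $p\in[1,2)$, an $O(k^2d^{2\theta/5})$-approximation can be computed in polynomial time in exact arithmetic (Theorem 3).
3. **An example.** For $p\in[1,2)$ and $k=1$, Löwner truncation can lose $\Omega(d^{2\theta})$ (Proposition 4). Its exponent is thus at least five times the optimal one.

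**Main challenges.** Discarding a unit direction $y$ costs $\|Ay\|_p\|y\|_p$. The second factor varies over a range of $d^\theta$, and orthogonality couples the choices that are made at different scales of this range.

Our algorithm handles three scales at once. It reduces them to finding a subspace on which one skew-symmetric form vanishes and one quadratic form is positive, which is an eigenvalue problem. Our lower bound shows that one more requirement, that the subspace contain a vector with prescribed linear properties, makes this problem NP-hard. We then build matrices on which any improvement of the exponent $2\theta/5$ enforces that requirement.

## 4 Related work

**Orthogonal projections.** Park and Klabjan (2016) give reweighted least-squares algorithms for (1) with $p=1$. They analyze convergence rather than approximation factors.

In *subspace approximation*, each residual row is measured in $\ell_2$ (Deshpande, Tulsiani and Vishnoi 2011; Clarkson and Woodruff 2015). By comparing norms, an $\alpha$-approximation for that problem is an $\alpha d^\theta$-approximation for (1). We know of no earlier bound for (1) with a smaller exponent of $d$.

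**Unconstrained factors.** For approximation by an arbitrary low-rank matrix, Song, Woodruff and Zhong (2017) and Chierichetti et al. (2017) obtain factors polynomial in $k$ and $\log(nd)$. Ban et al. (2019) give approximation schemes for fixed $k$. These algorithms do not output projections.

**Hardness.** Gillis and Vavasis (2018) prove NP-hardness of exact unconstrained $\ell_1$ approximation. Clarkson and Woodruff (2015) rule out a factor of $1+1/\mathrm{poly}(d)$ for subspace approximation. Ban et al. (2019) rule out constant factors for the unconstrained problem with $p\in(1,2)$ and $k=d-1$, under the Small Set Expansion Hypothesis. Bhattiprolu (2026) studies the related $\ell_1$-to-$\ell_2$ distortion of a subspace. Hardness at $k=d-1$ gives no information on the exponent of $d$ once $\mathrm{poly}(k)$ factors are free.

Our hard instances are closer in form to quadratic optimization on the Grassmannian (Lai, Lim and Ye 2024) and to factor analysis (Tunçel, Vavasis and Zhou 2022). Both are NP-hard, but we do not use those reductions.

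**Borrowed tools.** Lemma 1 is an elementary change of density in the tradition of Maurey (1974). Lemma 5 uses the generic case of the normal form of Williamson (1936). Similar inertia criteria for other pairs of forms appear in Bernhardsson, Rantzer and Qiu (1998) and Li and Sze (2008). The weight update is analyzed by the standard perceptron argument.

## 5 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and the entry-wise $\ell_p$ norm is $\|\cdot\|_{p,p}$. A form is identified with its matrix, and $\preceq$ is the positive semidefinite order. We assume $1\le k<d$.

**Model.** The lower bound is a Turing-model reduction with rational output. For the algorithm we count exact operations on real numbers, including powers and eigendecompositions, as is customary for SVD-based methods. We do not analyze its bit complexity.

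### 5.1 From $\ell_p$ to weighted $\ell_2$

Let $p\in[1,2)$, so that $0<2\theta\le1$. A *weight vector* is a pair $w=(\mu,\nu)\in(0,\infty)^n\times(0,\infty)^d$. It defines
$$M=\mathrm{diag}(\mu_i^{-\theta}),\qquad W=\mathrm{diag}(\nu_j^{-\theta}).$$

**Lemma 1.** *Let $p\in[1,2)$ and $E\in\mathbb R^{n\times d}$.*

*(i) For every weight vector, $\|E\|_{p,p}\le(\|\mu\|_1\|\nu\|_1)^\theta\,\|MEW\|_F$.*

*(ii) If $\|E\|_{p,p}<1$, then some weight vector with $\|\mu\|_1=\|\nu\|_1=1$ satisfies $\|MEW\|\le1$.*

All proofs are in the appendices.

## 6 The Approximation Threshold for $\ell_p$ Projections

**Hardness result.** Our main theorem limits every efficient algorithm for (1).

**Theorem 2.** *Fix $p\in[1,\infty]\setminus\{2\}$ and $\varepsilon,C>0$. It is NP-hard to approximate $\mathrm{opt}(A)$ within a factor of*
$$Ck^C\,d^{\,2\theta/5-\varepsilon},$$
*even for rational matrices of rank $d$ and $k\le d^\varepsilon$. Under the Exponential Time Hypothesis, this factor cannot be achieved in time $2^{o(k)}$ times a polynomial in the input size.*

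**From projections to a pair of forms.** Now let $p\in[1,2)$ and $g=d^{\theta/5}$. For $(u,y_1)\in\mathbb R^n\times\mathbb R^d$, put $y_2=A^Tu-y_1$. Given a weight vector $w$, define three quadratic forms and a skew-symmetric form on $\mathbb R^n\times\mathbb R^d$:
$$\begin{aligned}
N_w&=g^{-2}\|MAy_1\|^2+g^{-2}\|Wy_1\|^2+g^2\|MAy_2\|^2+g^{-6}\|Wy_2\|^2,\\
S_w&=y_1^Ty_2+g^{-6}\|M^{-1}u\|^2-N_w/3,\\
\Delta_w&=g^{-6}\|M^{-1}u\|^2+N_w/6,\\
\Omega&=y_1^Ty_2'-y_2^Ty_1'.
\end{aligned}\tag{2}$$
The form $\Delta_w$ is positive definite and serves as a tolerance.

**Overview of Algorithm 1.** Suppose that $A$ is scaled so that $\mathrm{opt}(A)<1$. For suitable weights, the optimal projection yields a subspace of dimension $n-k$ on which $\Omega$ vanishes and $S_w$ is positive. Line 3 looks for such a subspace. If it finds one, Line 4 converts it to a projection. Otherwise, Line 5 uses the certificate of failure to improve the weights.

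The weights start at $w^0$, given by $\mu_i=1/n$ and $\nu_j=1/d$. They remain in the convex set
$$\mathcal D=\{w: w\ge w^0,\ \|w\|_1\le10k\}.$$

> **Algorithm 1: Project$(A,k,p)$**
>
> 1. $w:=w^0$.
> 2. Repeat Lines 3–5 at most $64k^2(n+d)^2+1$ times.
> 3. Apply Lemma 5 to $(S_w,\Omega,\Delta_w)$, obtaining a subspace $K$ and a number $t$.
> 4. If $\dim K\ge n-k$, compute $P$ by Lemma 6 and return the matrix $X$ of Lemma 7.
> 5. Otherwise compute $\gamma$ by Lemma 9, and replace $w$ by the point of $\mathcal D$ nearest to $w+\gamma/((n+d)\|\gamma\|)$.

**Theorem 3.** *Let $p\in[1,2)$ and $A\in\mathbb R^{n\times d}$. One SVD and $O(\log(nd))$ calls to Algorithm 1 yield $X\in\mathbb R^{d\times k}$ with $X^TX=I_k$ and*
$$\|A-AXX^T\|_{p,p}\le O\big(k^2d^{\,2\theta/5}\big)\cdot\mathrm{opt}(A).$$
*The computation is deterministic and takes $\mathrm{poly}(n,d)$ operations in the model of Section 5.*

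**Comparison with the Löwner ellipsoid.** The following example adapts the block example against the SVD of Chierichetti et al. (2017).

**Proposition 4.** *Let $p\in[1,2)$, $d\ge2$ and $k=1$. The worst-case approximation factor of truncating the exact Löwner ellipsoid is at least $(d-1)^{2\theta}/2$.*

## 7 Discussion

**Where $2/5$ comes from.** The range of $\|y\|_p$ over unit vectors is $d^\theta=g^5$. The algorithm writes the discarded part of the space as $F_1F_1^T+F_2F_2^T+F_3F_3^T$, with the following bounds up to constants.

| | $F_1$ | $F_2$ | $F_3$ |
|---|---|---|---|
| norm of $MAF_i$ | $g$ | $g^{-1}$ | $g^{-3}$ |
| norm of $WF_i$ | $g$ | $g^3$ | $g^5$ |

Each piece costs $g^2$. The hard instance has the column weights $1,g,g^3,g^5$. A solution of cost well below $g^2$ must satisfy the three conditions in (6) below, one for each piece, and together these force a satisfying assignment.

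**What the lower bound covers.** The difficulty comes from requiring an orthogonal projection. A compression scheme that stores two arbitrary factors is not subject to Theorem 2. The difficulty persists for weighted squared error. Lemmas 11 and 12 also show that minimizing $\|A(I-XX^T)W\|_F$, for diagonal $W$ of condition number $\kappa$, is NP-hard within $\kappa^{2/5-\varepsilon}$.

## 8 Conclusion and Future Work

For $p\in[1,2)$, with factors polynomial in $k$ ignored and assuming $\mathrm P\ne\mathrm{NP}$, our upper and lower bounds for (1) meet at the exponent $\frac25(\frac1p-\frac12)$.

We leave open: (1) a matching algorithm for $p>2$, (2) the best dependence on $k$, which matters when $k$ is a sizable power of $d$, and (3) a numerically stable implementation and its evaluation on trained networks.

## References

- Ban, F.; Bhattiprolu, V.; Bringmann, K.; Kolev, P.; Lee, E.; Woodruff, D. 2019. A PTAS for $\ell_p$-low rank approximation. arXiv:1807.06101.
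- Bernhardsson, B.; Rantzer, A.; Qiu, L. 1998. Real perturbation values and real quadratic forms in a complex vector space. *Linear Algebra Appl.*
- Bhattiprolu, V. 2026. Inapproximability of L1→L2 subspace distortion. arXiv:2611.22531.
- Chierichetti, F.; Gollapudi, S.; Kumar, R.; Lattanzi, S.; Panigrahy, R.; Woodruff, D. 2017. Algorithms for $\ell_p$ low rank approximation. arXiv:1705.06730.
- Clarkson, K.; Woodruff, D. 2015. Input sparsity and hardness for robust subspace approximation. arXiv:1510.06073.
- Deshpande, A.; Tulsiani, M.; Vishnoi, N. 2011. Algorithms and hardness for subspace approximation. *SODA*.
- Gillis, N.; Vavasis, S. 2018. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. arXiv:1509.09236.
- Impagliazzo, R.; Paturi, R.; Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*
- Lai, Z.; Lim, L.-H.; Ye, K. 2024. Grassmannian optimization is NP-hard. arXiv:2406.19377.
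- Li, C.-K.; Sze, N.-S. 2008. Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations. *Proc. AMS*.
- Mahankali, A.; Woodruff, D. 2021. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. arXiv:2007.10307.
- Maurey, B. 1974. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.
- Park, Y. W.; Klabjan, D. 2016. Iteratively reweighted least squares algorithms for L1-norm principal component analysis. arXiv:1609.02997.
- Schaefer, T. 1978. The complexity of satisfiability problems. *STOC*.
- Song, Z.; Woodruff, D.; Zhong, P. 2017. Low rank approximation with entrywise $\ell_1$-norm error. arXiv:1611.00898.
- Tukan, M.; Maalouf, A.; Weksler, M.; Feldman, D. 2020. Compressed deep networks: Goodbye SVD, hello robust low-rank approximation. arXiv:2009.05647.
- Tunçel, L.; Vavasis, S.; Xu, J. 2022. Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678. (The third author is Xu; Section 4 misnames the author as Zhou.)
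- Williamson, J. 1936. On the algebraic problem concerning the normal forms of linear dynamical systems. *Amer. J. Math.*

## A Our algorithms

In this appendix $p\in[1,2)$. When $\mathrm{opt}(A)<1$, let $P^*$ be an optimal projection and $E^*=A(I-P^*)$. Let $w^*$ be the weights that Lemma 1(ii) gives for $E^*$.

### A.1 Computing the subspace

**Lemma 5.** *Let $S$ be symmetric, $\Omega$ skew-symmetric and $\Delta$ positive definite, all real and of the same size. In polynomial time we can compute a real subspace $K$ and $t\in\mathbb R$ such that:*

- *$\Omega$ vanishes on $K\times K$, and $S+\Delta$ is positive definite on $K$;*
- *the Hermitian matrix $S+it\Omega$ has at most $\dim K$ positive eigenvalues.*

*Proof.* We may replace $S$ by any $S'$ with $S\preceq S'\preceq S+\Delta$, provided that we make $S'$ itself positive definite on $K$.

First add a small multiple of $\Delta$ so that $S$ is nondegenerate on $\ker\Omega$. The space splits into $\ker\Omega$ and its $S$-orthogonal complement, and this splitting is orthogonal for both forms. On $\ker\Omega$ take a maximal positive subspace. Its dimension equals the number of positive eigenvalues there, for every $t$.

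We may thus assume that $\Omega$ is invertible. In a symplectic basis, let $\Delta'=\bigoplus_j jI_2$. Then $\Omega^{-1}\Delta'$ has distinct eigenvalues. So the discriminant of the characteristic polynomial of $\Omega^{-1}(S+\delta\Delta')$ is a nonzero polynomial in $\delta$, of polynomially bounded degree. After trying polynomially many small $\delta>0$, we may assume that $L=\Omega^{-1}S$ has distinct eigenvalues.

Since $L^T\Omega=-\Omega L$, the spectrum is symmetric under negation. The dimension is even, so $0$ is not an eigenvalue. Eigenvectors for $\lambda$ and $\lambda'$ are orthogonal for both bilinear forms unless $\lambda+\lambda'=0$. The space therefore splits orthogonally into parts of the following two kinds.

*Eigenvalues off the imaginary axis.* Let $V_+$ and $V_-$ be the real invariant subspaces for positive and negative real parts. Both forms vanish on each of them, and $\Omega$ pairs them, so they have a common dimension $h$. Hence $S+it\Omega$ has at most $h$ positive eigenvalues on $V_+\oplus V_-$.

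In dual coordinates $(a,b)$, the skew form is $b^Ta'-a^Tb'$ and the quadratic form is $2b^TL_+a$, where $L_+=L|_{V_+}$. The Lyapunov equation $ZL_++L_+^TZ=I$ has a symmetric solution. On the $h$-dimensional graph $b=Za$, the skew form vanishes and $S=\|a\|^2$.

*Imaginary pairs $\pm i\lambda$, with $\lambda>0$.* Each pair gives a real plane on which $\det S=\lambda^2\det\Omega>0$. In a suitable basis, $\Omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $S=\pm\lambda I_2$. Call the plane positive or negative according to this sign.

Scan the planes by decreasing $\lambda$. Match each negative plane to an earlier unmatched positive plane, if one exists. A matched pair with values $\lambda>\lambda'$ contributes the two-dimensional subspace $\{(x,\mathrm{diag}(1,-1)x)\}$, on which $\Omega=0$ and $S=(\lambda-\lambda')\|x\|^2$. An unmatched positive plane contributes any line. If there are $r$ planes and $j$ unmatched negative planes, the total dimension is $r-j$.

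If $j=0$, choose $t$ above all the values $\lambda$. Otherwise choose $t>0$ just below the value of the last unmatched negative plane. Among the planes with $\lambda>t$, the negative ones then outnumber the positive ones by exactly $j$. On such a plane, $S+it\Omega$ has two positive eigenvalues if the plane is positive and none if it is negative. On every other plane it has one. The total is again $r-j$.

Let $K$ be the sum of all the chosen subspaces. ∎

### A.2 From the subspace to a projection

**Lemma 6.** *Let $w\in\mathcal D$. Suppose that $\dim K\ge n-k$, that $\Omega$ vanishes on $K\times K$, and that $S_w+\Delta_w$ is positive definite on $K$. Then we can compute a matrix $0\preceq P\preceq I_d$ of rank at most $k$ with*
$$\|MA(I-P)W\|\le15g^2,\qquad\|MA(I-P)^{1/2}\|\le5g.$$

*Proof.* Put $\delta=\sqrt2g^{-3}$ and $\hat A=(MA,\ 2\delta I_n)$. Fix a basis of $K$. For $i=1,2$, let the columns of $Y_i$ be the vectors $(y_i,\delta M^{-1}u)\in\mathbb R^{d+n}$ of the basis elements. The columns of $Y=Y_1+Y_2$ are then the vectors $\hat A^TM^{-1}u$.

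By the hypotheses, $\Sigma=Y_1^TY_2$ is symmetric and $\Sigma\succ N_w/6$ in this basis. Define
$$Z_i=Y_i^TY=Y_i^TY_i+\Sigma,\qquad Q_i=Y_iZ_i^{-1}Y_i^T .$$
Then $Q_iY=Y_i$. Also $Y^TY=Z_1+Z_2\succ0$, so $Y$ has full column rank. Since
$$\begin{pmatrix}Z_1&0\\0&Z_2\end{pmatrix}-(Y_1,Y_2)^T(Y_1,Y_2)=\begin{pmatrix}\Sigma&-\Sigma\\-\Sigma&\Sigma\end{pmatrix}\succeq0,$$
the matrix $(Y_1Z_1^{-1/2},\,Y_2Z_2^{-1/2})$ is a contraction. Thus $D=I-Q_1-Q_2\succeq0$.

Since $DY=0$, the matrix $D^{1/2}\hat A^T$ has rank at most $k$. Let $\Pi$ be the orthogonal projection onto its column space, and put
$$\hat P=D^{1/2}\Pi D^{1/2},\qquad Q_3=D-\hat P.$$
Both lie between $0$ and $I$, and $\hat AQ_3=0$.

Let $P$ be the upper left $d\times d$ block of $\hat P$. Let $F_1,F_2,F_3$ consist of the first $d$ rows of $Y_1Z_1^{-1/2}$, $Y_2Z_2^{-1/2}$ and $Q_3^{1/2}$, respectively. Then $I-P=\sum_iF_iF_i^T$. From $Z_i\succeq N_w/6$ we obtain
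$$\|MAF_1\|\le\sqrt6\,g,\quad\|WF_1\|\le\sqrt6\,g,\quad\|MAF_2\|\le\sqrt6/g,\quad\|WF_2\|\le\sqrt6\,g^3.$$
From $\hat AQ_3^{1/2}=0$ we obtain $\|MAF_3\|\le2\delta\le3g^{-3}$. Finally, $\|WF_3\|\le d^\theta=g^5$ because $\nu_j\ge1/d$. Summing over $i$ gives the first bound, and also $\|MA(I-P)A^TM\|\le21g^2$, which implies the second. ∎

**Lemma 7.** *From the matrix $P$ of Lemma 6 we can compute $X$ with $X^TX=I_k$ such that, if $\mathrm{opt}(A)<1$, then $\|A-AXX^T\|_{p,p}=O(k^2g^2)$.*

*Proof.* Let $E=A(I-P)$. The matrix $E-E^*=A(P^*-P)$ has rank at most $2k$. Increasing the weights cannot increase a weighted spectral norm. So, under the weights $w+w^*$, the weighted spectral norm of $E-E^*$ is at most $15g^2+1$. Lemma 1(i) gives
$$\|E\|_{p,p}\le1+(11k)^{2\theta}\sqrt{2k}\,(15g^2+1)=O(k^{3/2}g^2).$$

If $d<2k$, let $X$ span any $k$-dimensional subspace that contains the range of $P$. Then $A-AXX^T=E(I-XX^T)$. Comparing $\ell_p$ and $\ell_2$ in each row bounds its norm by $(2k)^\theta\|E\|_{p,p}$.

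Otherwise, write $P=X_0X_0^T$ with $X_0\in\mathbb R^{d\times k}$, and let $C=(I_k-X_0^TX_0)^{1/2}$. Let $\mathcal J$ index the $2k$ columns of $E$ of smallest $\ell_p$ norm. Choose $U\in\mathbb R^{d\times k}$ with orthonormal columns supported on $\mathcal J$ such that $X_0^TU=0$. Then $X=X_0+UC$ has orthonormal columns. Since $AU=EU$,
$$A-AXX^T=E-AX_0CU^T-EUCX^T.$$

We have $X_0C^2X_0^T=P-P^2\preceq I-P$, so $\|MAX_0C\|\le5g$. The second term has rank at most $k$ and at most $2k$ nonzero columns. By Lemma 1(i), with unit weights on these columns, its norm is $O(k^{3/2}g)$.

Each row of the third term has Euclidean norm at most the $\ell_p$ norm of the corresponding row of $E$ restricted to $\mathcal J$. Hence this term has norm at most
$$d^\theta(2k/d)^{1/p}\|E\|_{p,p}\le(2k)^\theta\|E\|_{p,p}.\qquad∎$$

### A.3 Updating the weights

**Lemma 8.** *Suppose that $\mathrm{opt}(A)<1$. There is a linear map $u\mapsto y_1$ on $\ker(P^*A^T)$ on whose graph $\Omega$ vanishes and $S_{w^*}$ is positive definite.*

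*Proof.* Here $M$ and $W$ are those of $w^*$. Let $Q=I-P^*$, let $V$ be its range, and let $T=(QW^2Q)^{1/2}$. Then $\|MAT\|=\|MAQW\|\le1$. Also $W\succeq I$, since $\nu_j^*\le1$. With $T$ inverted on $V$, every $y\in V$ therefore satisfies
$$\|MAy\|\le\|T^{-1}y\|\le\|Ty\|=\|Wy\|.$$

If $P^*A^Tu=0$, then $A^Tu\in V$. Set $y_1=(I+T^2/g^2)^{-1}A^Tu\in V$, so that $y_2=T^2y_1/g^2$. The form $y_1^Ty_2'=g^{-2}(Ty_1)^T(Ty_1')$ is symmetric, so $\Omega$ vanishes.

Each of the first three terms of $N_{w^*}$ is at most $g^{-2}\|Ty_1\|^2=y_1^Ty_2$. For the fourth term,
$$\|Wy_2\|=\|Ty_2\|\le\|TA^Tu\|\le\|M^{-1}u\|.$$
Hence $S_{w^*}\ge\frac23g^{-6}\|M^{-1}u\|^2$ on the graph. ∎

**Lemma 9.** *Suppose that $S_w+it\Omega$ has fewer than $n-k$ positive eigenvalues. Then we can compute $\gamma\in[0,\infty)^{n+d}$ with $\gamma^Tw=k+1$ such that, if $\mathrm{opt}(A)<1$, then $\gamma^Tw^*>1$.*

*Proof.* Let $H_w(u,y_1)$ be the Hermitian form of $S_w+it\Omega$ on $\mathbb C^n\times\mathbb C^d$. It is negative definite on $\{u=0\}$, where $y_2=-y_1$. So it has a unique maximizer $y_1(u)$, which is linear in $u$. The Schur complement $H_w(u,y_1(u))$ has as many positive eigenvalues as $H_w$. It is thus nonpositive on a subspace $Z\subseteq\mathbb C^n$ of dimension $k+1$.

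For $u\in Z$, let $\gamma(u)$ be the gradient of $H_w(u,y_1)$ with respect to $w$, evaluated at $y_1=y_1(u)$. By (2), each coordinate of $\gamma(u)$ is a positive semidefinite Hermitian form in $u$. The form $w^T\gamma(u)$ is positive definite, since it is at least $2\theta g^{-6}\|M^{-1}u\|^2$.

Take a basis $u_0,\dots,u_k$ of $Z$ that is orthonormal for this form, and set $\gamma=\sum_j\gamma(u_j)$. Then $\gamma^Tw=k+1$. The value of a positive semidefinite form at a unit vector is at most its trace. So $\gamma(u)\le\gamma$ in every coordinate whenever $w^T\gamma(u)=1$.

Since $\dim Z>k$, we can choose such a vector $u$ with $P^*A^Tu=0$. Applying Lemma 8 to its real and imaginary parts gives $y_1^*$ with $H_{w^*}(u,y_1^*)>0$.

For this fixed $u$, the function $H_w(u,y_1)$ is jointly concave in $(y_1,w)$. Indeed, the part that does not involve $w$ is $-\|y_1\|^2$ plus a real-linear function of $y_1$. Moreover, since $2\theta\le1$, the function $s^{2\theta}$ is concave and $|x|^2/s^{2\theta}$ is jointly convex in $(x,s)$ for $s>0$.

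The gradient in $y_1$ vanishes at $(y_1(u),w)$. Therefore
$$0<H_{w^*}(u,y_1^*)\le H_w(u,y_1(u))+\gamma(u)^T(w^*-w)\le\gamma^Tw^*-1.\qquad∎$$

## B Proof of our main theorems

### B.1 Proof of Theorem 2

The notation of this subsection is independent of Appendix A. We reduce from Not-All-Equal 3-SAT, which is NP-complete (Schaefer 1978).

Three signs are not all equal exactly when a fourth sign can cancel their sum. Give each clause a private variable, and call the sum of its three literals and this variable its *clause sum*. The formula is satisfiable exactly when some assignment of signs makes all clause sums zero.

Let $m$ be twice the total number of variables. We write $O^*(x)$ for a number, vector or matrix of norm at most $m^cx$, where $c$ is an absolute constant.

Given a matrix $B$, call a subspace $K$ *$\eta$-admissible* if $\dim K=m$ and there is a symmetric positive semidefinite bilinear form $\sigma$ on $K$ such that
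$$|\xi^TB\xi'-\sigma(\xi,\xi')|\le\eta\|\xi\|\|\xi'\|\qquad\text{for all }\xi,\xi'\in K.$$

**Lemma 10.** *In polynomial time we can construct an integer matrix $B=O^*(1)$ of order $2m$ and disjoint coordinate sets $\mathcal C,\mathcal H$ with the following properties.*

*(i) If the formula is satisfiable, there is an $m$-dimensional subspace $K$ on which $\xi^TB\xi'=0$ and $\xi_{\mathcal H}=O^*(\|\xi_{\mathcal C}\|)$.*

*(ii) Otherwise, for an absolute constant $c_1$, every $m^{-c_1}$-admissible subspace contains a vector $\xi=O^*(1)$ with $\xi_{\mathcal C}=0$ and $\|\xi_{\mathcal H}\|\ge1/10$.*

*Proof.* View a vector of $\mathbb R^m$ as one pair of coordinates for each variable. Let $e$ be the vector whose pairs are all $(1,0)$, and let
$$J=\bigoplus_{j=1}^{m/2}j\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
On pairs $(x,y)\in\mathbb R^m\times\mathbb R^m$, consider the bilinear form
$$x^T(I+J)x'-y^T(I+J)y'.\tag{3}$$
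Describe $(x,y)$ by new coordinates $\xi$:

- $\xi_{\mathcal C}$ lists the last $m-1$ coordinates of $x-x_1e$, whose first coordinate is zero.
- $\xi_{\mathcal H}=h(y)$ lists the second coordinates of all pairs of $y$, and the clause sums of their first coordinates.
- The remaining coordinates are $x_1$ and the first coordinates of $y$ for the non-private variables.

Each private variable can be recovered from its clause sum. So this change of coordinates and its inverse are integer matrices of norm $O^*(1)$. Let $B$ represent (3) in the new coordinates.

(i) For satisfying signs $s_j$, let $U=\bigoplus_js_jI_2$ and $K=\{(x,Ux):x\in\mathbb R^m\}$. The form (3) vanishes on $K$. Since $h(Ue)=0$, we have $h(Ux)=h(U(x-x_1e))=O^*(\|\xi_{\mathcal C}\|)$.

(ii) Let $K$ be $\eta$-admissible, with $\eta=m^{-c_1}$ and $c_1$ large. On $K$,
$$\|x\|^2-\|y\|^2\ge-\eta\|\xi\|^2 .$$
Thus $K$ is the graph of a matrix $U$ with $\|U\|\le1+O^*(\eta)$. The skew part of (3) gives $U^TJU=J+O^*(\eta)$.

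Taking determinants, $|\det U|=1+O^*(\eta)$. Together with the bound on $\|U\|$, this shows that all singular values of $U$ are $1+O^*(\eta)$. Multiplying $U^TJU=J+O^*(\eta)$ by $U$ on the left now gives $JU=UJ+O^*(\eta)$, and hence
$$J^2U=UJ^2+O^*(\eta).$$
Since $J^2=-\bigoplus_jj^2I_2$, the off-diagonal $2\times2$ blocks of $U$ are $O^*(\eta)$. Every pair of $Ue$ therefore has length $1+O^*(\eta)$.

Take the vector $(e,Ue)\in K$, for which $\xi_{\mathcal C}=0$ and $\xi=O^*(1)$. Suppose that $\|h(Ue)\|<1/10$. Then the first coordinate of each pair of $Ue$ is within $1/10$ of a sign. After rounding to these signs, every clause sum is an integer of absolute value at most $1/2$. The formula would then be satisfiable. ∎

**The weighted instance.** Let $g\ge1$ be an integer. Let $G$ and $H$ be the diagonal matrices of order $2m$ that equal $g$ on $\mathcal C$ and on $\mathcal H$, respectively, and equal $1$ elsewhere. Split $\mathbb R^{6m}$ into three blocks of size $2m$, and define
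$$Y_1=\begin{pmatrix}G\\0\\0\end{pmatrix},\qquad Y_2=\begin{pmatrix}G^{-1}B\\I\\0\end{pmatrix},\qquad R=\begin{pmatrix}G\\-B^T\\I\end{pmatrix},\qquad Y=Y_1+Y_2.$$
These matrices satisfy
$$Y_1^TY_2=B,\qquad R^TY_2=0.\tag{4}$$
The instance is
$$A_0=\begin{pmatrix}HG^{-1}R^T\\g^{-3}Y^T\end{pmatrix},\qquad W=\mathrm{diag}(H,\ g^3I,\ g^5I),\qquad k=3m.\tag{5}$$
None of the $O^*$ bounds below hides a dependence on $g$.

**Lemma 11 (completeness).** *If the formula is satisfiable, there is an orthogonal projection $P$ of rank $k$ with $\|A_0(I-P)W\|=O^*(1)$.*

*Proof.* Take $K$ from Lemma 10(i). By (4), the $m$-dimensional spaces $Y_1K$ and $Y_2K$ are orthogonal. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto them.

Let $V$ be the sum of the column space of $R$, the column space of $Y$, and $Y_1K$. Inspecting the third block and then the second shows that this sum is direct, so $\dim V=5m$. The space $V$ contains $Y_2K$ and all rows of $A_0$. Let $P$ project onto the orthogonal complement of $Y_1K\oplus Y_2K$ in $V$. Then $P$ has rank $3m$, and
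$$A_0(I-P)=A_0(\Pi_1+\Pi_2).$$

For $\xi\in K$, Lemma 10(i) and $g\|\xi_{\mathcal C}\|\le\|G\xi\|$ give
$$\|HG\xi\|\le\|G\xi\|+g\|\xi_{\mathcal H}\|=O^*(\|Y_1\xi\|).$$
Both $WY_1\xi$ and $HG^{-1}R^TY_1\xi$ have norm $\|HG\xi\|$. Also $g^{-3}Y^T=O^*(1)$. Thus $A_0\Pi_1$ and $W\Pi_1$ are $O^*(1)$.

By (4), the two blocks of $A_0Y_2$ are $0$ and $g^{-3}(B+Y_2^TY_2)$. Since $\|Y_2\xi\|\ge\|\xi\|$, we get $A_0\Pi_2=O^*(g^{-3})$. The third block of $Y_2$ vanishes, so $\|W\Pi_2\|\le g^3$. Adding the bounds on $A_0\Pi_1W$ and $A_0\Pi_2W$ proves the lemma. ∎

A solution in $\mathbb R^d$ will be able to use directions outside our instance, so the next lemma allows any larger space. Write its vectors as $(x_1,x_2,x_3,x_4)$, where $x_4$ is the component orthogonal to $\mathbb R^{6m}$. Extend the matrices above by zeros.

**Lemma 12 (soundness).** *There is an absolute constant $c_2$ with the following property. If the formula is not satisfiable, then every orthogonal projection $P$ of rank at most $k$, in any Euclidean space containing $\mathbb R^{6m}$, satisfies $\|A_0(I-P)W\|>m^{-c_2}g^2$.*

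*Proof.* Let $Q=I-P$ and $\eta=m^{-c_2}$, with $c_2$ large. Suppose that $\|WQA_0^T\|\le\eta g^2$. We have $R\zeta=A_0^T(H^{-1}G\zeta,\,0)$ and $Y\xi=A_0^T(0,\,g^3\xi)$. Dividing by the weights in $W$ gives
$$\begin{aligned}
&\text{(a)}\quad\|(QR\zeta)_2\|\le\eta\|\zeta\|\ \text{ and }\ \|(QR\zeta)_3\|\le\eta\|\zeta\|&&\text{for all }\zeta,\\
&\text{(b)}\quad\|(QY\xi)_3\|\le\eta\|\xi\|&&\text{for all }\xi,\\
&\text{(c)}\quad\|((QR\zeta)_1)_{\mathcal H}\|\le\eta\|\zeta\|&&\text{for }\zeta\text{ supported on }\mathcal H.
\end{aligned}\tag{6}$$

*Step 1: extracting a subspace.* Consider the pairs $(\xi,\zeta)$ for which $q=Y\xi+R\zeta$ satisfies $Pq=0$. They form a space of dimension at least $4m-k=m$. The third block of $q=Qq$ reads
$$\zeta=(QY\xi)_3+(QR\zeta)_3,$$
so $\|\zeta\|\le2\eta\|\xi\|$ by (a) and (b). Hence there is an $m$-dimensional space $K_0$ of vectors $\xi$ on which $\zeta$ and $q$ are linear functions of $\xi$.

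For $\xi\in K_0$ define further linear functions
$$\rho=G^{-1}q_1=\xi+\zeta+G^{-2}B\xi,\qquad z=q-R\rho,\qquad u=Qz,\qquad v=QR\rho.$$
Then $q=u+v$. Direct substitution gives
$$z_1=0,\qquad z_2=(B^T+Y_2^TY_2)\xi,\qquad z_3=-(\xi+G^{-2}B\xi),\qquad z_4=0.$$
In particular $\rho$, $z$ and $u$ are $O^*(\|\xi\|)$.

*Step 2: the subspace is admissible.* Let $\|\xi\|=1$. By (a), $v_2$ and $v_3$ are $O^*(\eta)$. Since $q_2=\xi-B^T\zeta$ and $q_3=\zeta$, it follows that $u_2=\xi+O^*(\eta)$ and $u_3=O^*(\eta)$.

The vector $z$ is supported on blocks 2 and 3. So the transpose of (a) gives
$$Gu_1-Bu_2+u_3=R^TQz=O^*(\eta).$$
Thus $u_1=G^{-1}B\xi+O^*(\eta)$, and altogether
$$(u_1,u_2,u_3)=Y_2\xi+O^*(\eta).\tag{7}$$

Take a second unit vector $\xi'\in K_0$, and mark its associated vectors by primes. Since $Q$ is an orthogonal projection,
$$u^Tu'=z^Tu'=z_2^T\xi'+O^*(\eta)=\xi^TB\xi'+\xi^TY_2^TY_2\xi'+O^*(\eta).$$
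By (7), the same quantity equals $\xi^TY_2^TY_2\xi'+u_4^Tu_4'+O^*(\eta)$. Therefore
$$\xi^TB\xi'=u_4^Tu_4'+O^*(\eta),$$
and $K_0$ is $O^*(\eta)$-admissible.

*Step 3: the contradiction.* Consider the linear map
$$\xi\mapsto\tilde\xi=G^{-1}v_1=\rho-G^{-1}u_1=\xi+O^*(\eta\|\xi\|).$$
It is injective on $K_0$, and its image is also $O^*(\eta)$-admissible. By Lemma 10(ii), there is $\xi=O^*(1)$ in $K_0$ with $\tilde\xi_{\mathcal C}=0$ and $\|\tilde\xi_{\mathcal H}\|\ge1/10$.

For this vector, $v_1=G\tilde\xi=\tilde\xi$. Also $v_2$ and $v_3$ are $O^*(\eta)$, and $v_4=-u_4$. Hence $v=O^*(1)$.

Let $\zeta_0$ be the unit vector supported on $\mathcal H$ in the direction of $\tilde\xi_{\mathcal H}$, and let
$$r=R\zeta_0=(\zeta_0,\,-B^T\zeta_0,\,\zeta_0,\,0).$$
By (a) and (c), $\|Qr\|^2=r^TQr=O^*(\eta)$. Since $Qv=v$, this gives $r^Tv=O^*(\sqrt\eta)$. On the other hand, computing block by block,
$$r^Tv=\|\tilde\xi_{\mathcal H}\|+O^*(\eta)\ge1/20.$$
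For large $c_2$ these two estimates contradict each other. ∎

**Proof of Theorem 2.** Assume first that $\theta$ is rational. Let $b=m^L$, where $L$ is a large constant integer for which $2\theta L$ is an integer. Put $g=b^{2\theta}$.

Coordinate $j$ of the instance (5) has weight $g^{e_j}$, with $e_j\in\{0,1,3,5\}$. Give it its own block of coordinates in $\mathbb R^d$. The block has size $b^{2e_j}$ if $p<2$, and size $b^{2(5-e_j)}$ if $p>2$. Then
$$b^{10}\le d\le6m\,b^{10}.$$

Let $\phi_j$ be the indicator of block $j$, scaled to Euclidean length one. The matrix $\Phi$ with columns $\phi_j$ is a rational isometry. Put $\lambda=1$ if $p<2$ and $\lambda=g^5$ if $p>2$. In both cases $\lambda\|\phi_j\|_p=g^{e_j}$. Hölder's inequality gives $|\phi_j^Ty|\le\|y\|_p/\|\phi_j\|_p$. So, for all $x\in\mathbb R^{6m}$ and $y\in\mathbb R^d$,
$$\lambda\|\Phi x\|_p\le\sqrt{6m}\,\|Wx\|,\qquad\|W\Phi^Ty\|\le\sqrt{6m}\,\lambda\|y\|_p.\tag{8}$$

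Let $A$ consist of the $4m$ rows of $\lambda A_0\Phi^T$, followed by $d^{-2}I_d$. The added rows make the rank $d$. They increase the cost of any projection by at most $1$.

Identify $\mathbb R^{6m}$ with the range of $\Phi$, and apply (8) to each of the first $4m$ residual rows. For an absolute constant $c$, Lemmas 11 and 12 give:

- if the formula is satisfiable, then $\mathrm{opt}(A)\le m^c$;
- otherwise, $\mathrm{opt}(A)\ge m^{-c}g^2$.

The gap is at least $m^{-2c}(d/6m)^{2\theta/5}$. For $L$ large in terms of $\varepsilon$ and $C$, it exceeds $Ck^Cd^{2\theta/5-\varepsilon}$, and $k=3m\le d^\varepsilon$. The reduction takes polynomial time.

For irrational $\theta$, use the instances for a nearby rational $p'$ and for $\varepsilon/2$. They have at most $2d^2$ entries. Passing from $p'$ to $p$ thus changes the gap by a factor of at most $(2d^2)^{|1/p-1/p'|}$, which is absorbed when $p'$ is close enough to $p$.

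Finally, $k$ is linear in the size of the formula, and the standard reduction from 3-SAT to Not-All-Equal 3-SAT has linear size. By the sparsification lemma (Impagliazzo, Paturi and Zane 2001), the Exponential Time Hypothesis excludes time subexponential in the number of variables plus clauses. This proves the last claim. ∎

### B.2 Proof of Theorem 3

**Proof of Lemma 1.** Part (i) is Hölder's inequality with exponents $2/p$ and $2/(2-p)$, applied to
$$\sum_{i,j}|(MEW)_{ij}|^p(\mu_i\nu_j)^{1-p/2}=\|E\|_{p,p}^p.$$

For (ii), let $\pi_{ij}=|E_{ij}|^p$. These numbers sum to less than one. So there are positive probability vectors with $\mu_i\ge\sum_j\pi_{ij}$ and $\nu_j\ge\sum_i\pi_{ij}$. For unit vectors $x,y$, Cauchy–Schwarz gives
$$\sum_{i,j}\frac{\pi_{ij}}{\sqrt{\mu_i\nu_j}}|x_iy_j|\le1,\qquad\sum_{i,j}\sqrt{\pi_{ij}}\,|x_iy_j|\le1.$$
Since $|(MEW)_{ij}|=(\pi_{ij}/\sqrt{\mu_i\nu_j})^{2\theta}(\sqrt{\pi_{ij}})^{1-2\theta}$, Hölder's inequality gives $|x^TMEWy|\le1$. ∎

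**Proof of Theorem 3.** Suppose first that $\mathrm{opt}(A)<1$. The point $\bar w=w^0+2(k+1)w^*$ has $\|\bar w\|_1=4k+6$, so it lies in $\mathcal D$. Its distance from $w^0$ is at most $8k$.

Whenever Line 5 is reached, Lemma 9 applies and gives
$$\gamma^T(\bar w-w)>k+1,\qquad\|\gamma\|\le(n+d)\,\gamma^Tw=(n+d)(k+1).$$
The step in direction $\gamma$ therefore decreases $\|w-\bar w\|^2$ by at least $(n+d)^{-2}$. Projecting onto $\mathcal D$ does not increase this distance. So Line 5 is reached at most $64k^2(n+d)^2$ times, and the algorithm returns at Line 4. By Lemma 7, its error is $O(k^2d^{2\theta/5})$.

For a general $A$, let $\tau_0$ be the Frobenius error of its rank-$k$ SVD. If $\tau_0=0$, return that solution. Otherwise,
$$\tau_0\le\mathrm{opt}(A)\le(nd)^\theta\tau_0.$$
Run Algorithm 1 on $A/\tau$ for $\tau=2^j\tau_0$ and $1\le j\le1+\log_2(nd)$, and keep the best projection returned. One of these values satisfies $\mathrm{opt}(A)<\tau\le2\,\mathrm{opt}(A)$, which proves the bound. ∎

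### B.3 Proof of Proposition 4

For $p<2$, the Löwner ellipsoid of the unit $\ell_p$ ball is the Euclidean unit ball, by symmetry. Let $A$ be square and invertible. By linear invariance, the Löwner ellipsoid of $\{x:\|Ax\|_p\le1\}$ is $\{x:\|Ax\|\le1\}$. Löwner truncation then coincides with the truncated SVD.

Let $e_1$ be the first standard basis vector and $v=(0,1,\dots,1)^T/\sqrt{d-1}$. For $0<\delta<1$, put
$$A=2e_1e_1^T+vv^T+\delta\,(I-e_1e_1^T-vv^T).$$
Truncation chooses $X=e_1$. As $\delta\to0$, its error tends to $\|v\|_p^2=(d-1)^{2\theta}$, while the error of $X=v$ tends to $2$. ∎
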